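# Fully Polynomial Estimation of k-Harmonic Diameter on Graphs: A Conditional Lower Bound and a Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing the Laplacian pseudoinverse by its $k$-th power turns resistance distance ($k=1$) into biharmonic distance ($k=2$) and, in general, $k$-harmonic distance. Lu et al. estimate the resistance diameter by random projections and convex hulls, and propose extending their techniques to related metrics. We determine how far nearly linear time extends along this family, for algorithms whose cost is polynomial in $1/\epsilon$, where $\epsilon$ is the relative error. Fix a rational $k\ge1$. First, assuming the Orthogonal Vectors Hypothesis, we show for $k>2$ that estimating the $k$-harmonic diameter with $\epsilon=1/\mathrm{polylog}\,n$ needs $n^{2-2/k-o(1)}$ time, even on unweighted graphs with $n$ nodes and $\widetilde O(n)$ edges. Then, we give a randomized algorithm with running time $(m+n^{2-2/k})\,\mathrm{poly}(\epsilon^{-1}\log n)$ on connected graphs with $m$ edges and polynomially bounded weights. Under the hypothesis, nearly linear time with polynomial dependence on $1/\epsilon$ is therefore possible exactly for $k\le2$.

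## KEYWORDS

Resistance diameter, Biharmonic distance, $k$-harmonic distance, Fine-grained complexity, Convex hull, Laplacian solver

## 1 INTRODUCTION

Distances defined by the graph Laplacian take every path between two nodes into account. The best known is effective resistance, which underlies spectral sparsification [20]. Biharmonic distance, defined by the square of the pseudoinverse, is used in geometry processing [15] and as an edge centrality [23]. Black et al. [4] introduced the $k$-harmonic distance for arbitrary powers $k$, and their clustering experiments often favored $k>2$. We write $R_k(\mathcal G)$ for the largest squared $k$-harmonic distance in a graph $\mathcal G$, so $R_1(\mathcal G)$ is the resistance diameter.

Lu et al. [17] estimate $R_1(\mathcal G)$ by projecting the nodes into a low-dimensional space, computing an approximate convex hull with $l$ points, and comparing those points. Their algorithm FastRD takes $\widetilde O((m+nl)/\epsilon^2)$ time, which is nearly linear when $l$ is small. They close by proposing to extend their techniques to other metrics, and name biharmonic distance. Every step of FastRD makes sense for every $k$. This raises two questions. Can the set of $l$ candidates always be made small? And for which $k$ can any algorithm run in nearly linear time?

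Our contributions, for a fixed rational $k\ge1$, are as follows.

- **A lower bound (Theorem 4.2).** Assume the Orthogonal Vectors Hypothesis (OVH). For $k>2$, estimating $R_k$ with error $1/\mathrm{polylog}\,n$ needs $n^{2-2/k-o(1)}$ time on unweighted graphs with $\widetilde O(n)$ edges. The same graphs show that the biharmonic diameter needs $n^{1+\gamma-o(1)}$ time at error $n^{-\gamma}/\mathrm{polylog}\,n$, for rational $0<\gamma\le1$. They also show that the resistance diameter needs $n^{2-o(1)}$ time at error $1/(n\,\mathrm{polylog}\,n)$.

- **An unconditional example (Theorem 4.3).** For every $k>1$, there are sparse graphs in which $\widetilde\Omega(n^{1-1/k})$ candidates are needed to supply every node with a farthest node up to error $1/\mathrm{polylog}\,n$. At this accuracy, the term $nl$ is $\widetilde\Omega(n^{3/2})$ for biharmonic distance, however the hull is computed.

- **A matching algorithm (Theorem 5.6).** On connected graphs with polynomially bounded weights, a randomized algorithm estimates $R_k$ in $(m+n^{2-2/k})\,\mathrm{poly}(\epsilon^{-1}\log n)$ time. The bound has no parameter $l$ and is nearly linear for $k\le2$.

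For $k>2$, the bounds match in the exponent of $n$, among algorithms that are polynomial in $1/\epsilon$. We prove no lower bound for a fixed constant $\epsilon$, and we do not optimize the power of $1/\epsilon$. Proofs are in the appendices.

## 2 RELATED WORK

Spielman and Srivastava [20] combined random projections with Laplacian solvers to estimate resistances, and Yi et al. [23] did the same for biharmonic distance. Our sketches follow their method. Later work on biharmonic distance treats pairwise queries [16] and the sum over all pairs [24]. Dwaraknath, Karmarkar and Sidford [9] gave a lower bound for estimating all pairwise resistances. It comes from triangle detection and concerns algorithms that avoid fast matrix multiplication. These works do not address the maximum over pairs, and we know of no earlier fine-grained lower bound for $R_k$.

After projection, the task is a Euclidean farthest pair problem. That problem has a nearly linear time $(\sqrt2+\epsilon)$-approximation [11], and $(1+\epsilon)$-approximations whose exponent tends to 2 as $\epsilon\to0$ [2]. Under OVH it needs $n^{2-o(1)}$ time at inverse polylogarithmic error [3, 12], and its exact version does so in superconstant dimension [19]. Our algorithm therefore has to use the structure of Laplacians.

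Reductions of the Orthogonal Vectors type are standard for shortest-path diameter [18], and the first step of ours is the known encoding into Hamming space [3]. Our contribution is a graph that realizes Hamming distances at a cost that turns out to be optimal.

The algorithm refines pairs of clusters, as in well-separated pair decompositions [5] and Har-Peled's diameter algorithm [13], and it uses the standard device of shifted grids [14]. Its analysis combines Foster's theorem [10] with a discrete form of the IMS localization formula [7].

## 3 PRELIMINARIES

### 3.1 Graphs and k-Harmonic Diameter

Let $\mathcal G=(V,E)$ be a connected undirected graph with $n\ge2$ nodes, $m$ edges, positive weights $w_{uv}$ and Laplacian $L$. Put $\Pi=I-\mathbf 1\mathbf 1^\top/n$. The energy of a scalar or vector function $F$ on $V$ is
$$\mathcal E(F)=\sum_{uv\in E}w_{uv}\|F(u)-F(v)\|^2 .$$

Throughout, $k\ge1$ is a fixed rational, and hidden constants may depend on it. We write $L^{-k}$ for $(L^\dagger)^k$ and define
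$$r_k(u,v)=(e_u-e_v)^\top L^{-k}(e_u-e_v),\qquad R_k=\max_{u,v}r_k(u,v).$$
An *$\epsilon$-estimate* of $R_k$ is a number in $[(1-\epsilon)R_k,(1+\epsilon)R_k]$. Using $\sqrt{r_k}$ instead only changes $\epsilon$ by a constant factor.

The notations $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log n$, while $O^*$ hides powers of both $\log n$ and $1/\epsilon$. A positive number is *moderate* if it and its inverse are at most $(n/\epsilon)^{O(1)}$.

### 3.2 Tools and Hardness Hypothesis

We use three standard facts.

- **Schur complements and Foster's theorem** [8, 10]. For each nonempty $S\subseteq V$ there are weights $c_{st}\ge0$ on the unordered pairs of $S$ such that $\sum c_{st}r_1(s,t)=|S|-1$, and $\mathcal E(f)\ge\sum c_{st}(f(s)-f(t))^2$ for all $f:V\to\mathbb R$.
- **The Johnson–Lindenstrauss (JL) lemma** [1]. A scaled random sign matrix with $O(\eta^{-2}\log(1/p))$ rows preserves the squared norm of a fixed vector within $1\pm\eta$, with probability at least $1-p$.
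- **SDD solvers** [6, 21]. A symmetric diagonally dominant system with $O(m)$ nonzeros can be solved to relative error $\xi$ in the energy norm in expected time $\widetilde O(m\log(1/\xi))$.

The Orthogonal Vectors problem gives two lists of $T$ vectors in $\{0,1\}^{d_0}$ and asks for an orthogonal pair with one vector from each list. OVH states that for each $\zeta>0$ there is a $c$ such that no bounded-error randomized algorithm solves the case $d_0=\lceil c\log T\rceil$ in $O(T^{2-\zeta})$ time. It follows from the randomized Strong Exponential Time Hypothesis [22]. By padding with zeros, it excludes such algorithms for $d_0=\lceil\log^2T\rceil$ and every $\zeta>0$.

## 4 LOWER BOUNDS FOR k-HARMONIC DIAMETER

In this section, we build a graph whose large distances can be computed exactly, and derive two lower bounds from it.

### 4.1 A Graph Realizing Hamming Distances

Let $d\ge3$. A list $y^1,\dots,y^N\in\{\pm1\}^d$ is *balanced* if $\sum_a y^a_i=0$ for all $i$ and $\sum_a y^a_iy^a_j=0$ for all $i\ne j$. Take a balanced list in which a nonempty set of indices is *marked*. Let $q=\lceil16d^k\rceil$, and let $M\ge2N$ be a multiple of $q$. We form a simple unweighted graph with three kinds of nodes.

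- **Hubs.** There is a hub $h_{i,\sigma}$ for each $1\le i\le d$ and $\sigma=\pm1$.
- **Twins.** Each index $a$ has two twins, both adjacent to the $d$ hubs $h_{i,y^a_i}$. The two are adjacent to each other exactly when $a$ is unmarked.
- **Ballast.** Each hub has $M$ further neighbors of its own, which form disjoint cliques of size $q$.

The graph is connected, with $n=2N+2d+2dM\le4dM$ nodes and $O(qn)$ edges.

The ballast creates one slow eigenvector for each coordinate. Ignoring powers of $d$, its eigenvalue is about $N/M$ and its entry at a twin of index $a$ is about $y^a_i/\sqrt M$. Each differing coordinate thus contributes about $M^{k-1}/N^k$ to $r_k$. This is significant once $N$ is about $n^{1-1/k}$, which explains the exponent $2-2/k$. The next lemma makes the calculation exact. We write $\mathrm{Ham}$ for Hamming distance.

LEMMA 4.1. *Suppose that*
$$(36d^2/N)^k\,n^{k-1}\le \frac{d^{-k}}{d+2}. \tag{1}$$
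*Define*
$$A=\begin{pmatrix}d&-\sqrt N&0\\-\sqrt N&N+M&-\sqrt M\\0&-\sqrt M&1\end{pmatrix},\qquad \kappa=\frac2N\left((A^{-k})_{11}-d^{-k}\right).$$
*If $u\ne v$ are twins with marked indices $a$ and $b$, possibly equal, then*
$$r_k(u,v)=2d^{-k}+\kappa\,\mathrm{Ham}(y^a,y^b).$$
*Every other pair has $r_k(u,v)\le2d^{-k}$. Moreover, $R_k\le1$ and $\kappa\ge M^{k-1}/(12d^2N^k)$.*

### 4.2 Lower Bound on Running Time

Any list can be balanced by adding unmarked vectors, which by Lemma 4.1 create no new far pairs. Varying $M$ then trades the size of the graph against the accuracy required.

THEOREM 4.2. *Fix rationals $k\ge1$ and $\gamma\in[0,1]$ such that*
$$\beta:=2-\frac{2(1-\gamma)}k>1 .$$
*Let $C=16k+5$ and $\epsilon=n^{-\gamma}\log^{-C}n$. Under OVH, for every $\zeta>0$, no bounded-error randomized algorithm computes an $\epsilon$-estimate of $R_k$ in $O(n^{\beta-\zeta})$ time, even on simple unweighted graphs with at most $n\log^Cn$ edges.*

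For $k>2$ and $\gamma=0$, the theorem excludes running time $O^*(m+n^{2-2/k-\zeta})$. For $k=2$ it gives $\beta=1+\gamma$, and for $k=\gamma=1$ it gives $\beta=2$.

### 4.3 Lower Bound on the Number of Candidates

The hull used by FastRD can be large already for $k=1$. Consider a star, with $\epsilon\le1/4$, and put the projected center at the origin. When the projection preserves resistances within $1\pm\epsilon$, the projected leaves satisfy $\|x_i\|^2\in[1-\epsilon,1+\epsilon]$ and $\langle x_i,x_j\rangle\le2\epsilon$. Each leaf is then at distance at least $(1-3\epsilon)/\sqrt{1+\epsilon}>1/5$ from the convex hull of all other points. The tolerance of FastRD is $\epsilon/12$ times the Euclidean diameter, which is smaller. Hence $l\ge n-1$.

On a star, two leaves would have served equally well as candidates. For $k>1$, we show that no small substitute exists in general. Call $S\subseteq V$ an *$\epsilon$-candidate set* if
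$$\max_{v\in S}r_k(u,v)\ge(1-\epsilon)\max_{v\in V}r_k(u,v)\qquad\text{for all }u\in V.$$
A hull with the tolerance above is an $O(\epsilon)$-candidate set. Indeed, distance from a fixed point is convex, and every point has another at distance at least half the diameter.

THEOREM 4.3. *Fix a rational $k>1$ and let $C=16k+5$. There are infinitely many simple unweighted graphs with $\widetilde O(n)$ edges in which every $(\log^{-C}n)$-candidate set has $\widetilde\Omega(n^{1-1/k})$ nodes.*

## 5 AN ALGORITHM MATCHING THE LOWER BOUND

In this section, we show that the exponent $2-2/k$ can be attained. We set $\eta=\epsilon/35$ and first treat graphs whose weights are scaled so that $R_k\le2$.

### 5.1 Splitting the Distance

For $\mu>0$, define
$$P_\mu=(L+\mu I)^{-k},\qquad H_\mu=L^{-k}-\Pi P_\mu,\qquad D_\mu(u,v)=\|H_\mu^{1/2}(e_u-e_v)\| .$$
The matrix $H_\mu$ is positive semidefinite, and
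$$r_k(u,v)+2P_\mu(u,v)=D_\mu(u,v)^2+P_\mu(u,u)+P_\mu(v,v). \tag{2}$$

LEMMA 5.1. *Suppose $R_k\le2$ and $\mu\ge n^{-1/k}$. Then $R_1\le2$, and for all $u,v$:*

1. *$D_\mu(u,v)$ is nondecreasing in $\mu$ and at most $\sqrt2$;*
2. *$|H_\mu(u,v)|\le2$ and $(LH_\mu)(v,v)\le2k\mu$;*
3. *$0\le P_\mu(u,v)\le\min\{3,\mu^{-k}\}$.*

Thus the right side of (2) is an upper bound on $r_k(u,v)$, and it is accurate unless $P_\mu(u,v)$ is large.

### 5.2 Counting Inaccurate Pairs

A set is *$\delta$-separated* if its distinct elements are at distance at least $\delta$. Our first observation is that each separated point costs energy.

LEMMA 5.2. *Suppose $R_1\le2$. If a vector function $F$ satisfies $\|F(s)-F(t)\|\ge\delta$ for all distinct $s,t\in S$, then $|S|\le1+2\mathcal E(F)/\delta^2$.*

We apply this once to the whole graph and once to the region where $P_\mu(u,\cdot)$ is large.

LEMMA 5.3. *Suppose $R_k\le2$ and $\mu\ge n^{-1/k}$, and let $S$ be $\delta$-separated under $D_{2\mu}$. Then $|S|\le1+8kn\mu/\delta^2$. Moreover, for every node $u$,*
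$$|\{s\in S:P_\mu(u,s)\ge\eta\}|\le1+\frac{36k\,\mu^{1-k}}{\eta^2\delta^2}.$$

Apart from powers of $\eta$ and $\delta$, the product of these bounds is $O(n\mu+n\mu^{2-k})$. On the range $n^{-1/k}\le\mu\le1$, the term $n\mu^{2-k}$ is largest at the right end for $k\le2$ and at the left end for $k>2$. This is why the threshold is at $k=2$.

### 5.3 Fast Algorithm Based on Pair Refinement

LEMMA 5.4. *Let the weights and $\mu$ be moderate, and let $K$ be one of $L^{-k}$, $P_\mu$, $H_\mu$. In $O^*(m)$ time one can compute a matrix $X$ with $t=O(\eta^{-2}\log(n/\epsilon))$ rows such that*
$$\|Xz\|^2\in(1\pm\eta)\,z^\top Kz\qquad\text{for all }z=e_u\text{ and }z=e_u-e_v .$$
*The failure probability is at most $(n/\epsilon)^{-c}$, for any chosen constant $c$.*

Let $\mu_j=2^jn^{-1/k}$, and let $J$ be the least positive integer with $\mu_{J-1}^{-k}<\eta$. Then $J=O(\log(n/\epsilon))$ and $\mu_J\le4\eta^{-1/k}$. We abbreviate $P_{\mu_j},H_{\mu_j},D_{\mu_j}$ to $P_j,H_j,D_j$. Lemma 5.4 provides, for $0\le j\le J$:

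- an estimate $\hat r(u,v)$ of $r_k(u,v)$, evaluated on demand in $O(t)$ time;
- estimates $p_j(u)$ of $P_j(u,u)$;
- points $x_j(u)\in\mathbb R^t$ whose squared distances estimate $D_j^2$.

---

**Algorithm 1:** Refine$(\mathcal G,\eta)$

**Input:** A graph with moderate weights and $R_k\le2$, and a parameter $\eta\le1/35$

**Output:** A pair of nodes, or "none"

1. Compute the sketches above. For each $j$, draw a uniformly shifted grid of side $\eta/\sqrt t$ in $\mathbb R^t$.
2. Let $\delta=\eta/(8(J+1)t^{3/2})$. Discard $u$ if some $x_j(u)$ is within $\delta$ of a hyperplane of the $j$-th grid.
3. Put two remaining nodes in the same *level-$j$ cluster* if they share a cell of the $i$-th grid for every $i\le j$.
4. For $j<J$ and each level-$(j+1)$ cluster $B$, let $s(B)\in B$ maximize $p_j$.
5. Let $\mathcal A_0$ be the set of all ordered pairs of level-0 clusters, equal pairs included. Let $\mathcal A_1,\dots,\mathcal A_J$ be empty.
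6. For $j=0,\dots,J-1$ and each $(A,A')\in\mathcal A_j$:
   - Choose any $a\in A$ and $a'\in A'$, and put $g=\|x_j(a)-x_j(a')\|^2$.
   - Generate, one at a time, the pairs of level-$(j+1)$ clusters $B\subseteq A$, $B'\subseteq A'$ with $g+p_j(s(B))+p_j(s(B'))\ge1-14\eta$.
   - For each, **return** $(s(B),s(B'))$ if $\hat r(s(B),s(B'))\ge1-32\eta$. Otherwise add $(B,B')$ to $\mathcal A_{j+1}$.
7. **Return** "none".

---

LEMMA 5.5. *Suppose the input conditions hold and all sketches are accurate. Then Refine runs in $O^*(m+n^{2-2/k})$ time, and any pair it returns has $r_k\ge1-34\eta$. If $R_k\ge1$, it returns a pair with probability at least $1/2$.*

Running Refine on a sequence of rescalings of the graph gives the upper bound.

THEOREM 5.6. *Fix a rational $k\ge1$. Given a connected graph with weights in $[1,n^{O(1)}]$ and $\epsilon\in(0,1)$, a randomized algorithm runs in time*
$$(m+n^{2-2/k})\,\mathrm{poly}(\epsilon^{-1}\log n)$$
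*and, with probability at least $1-1/n$, returns an $\epsilon$-estimate of $R_k$ and a pair with $r_k(u,v)\ge(1-\epsilon)R_k$.*

## 6 CONCLUSION

Under OVH, and among algorithms that are polynomial in $1/\epsilon$, the optimal exponent for estimating the $k$-harmonic diameter of sparse graphs is $\max\{1,2-2/k\}$. Nearly linear estimation thus extends from resistance distance to biharmonic distance and no further. Reaching the biharmonic case requires avoiding the $nl$ cost of a global candidate set.

Our lower bound uses an error that tends to zero and hubs of large degree. It remains open whether, for $k>2$, a fixed $\epsilon$ or bounded degrees permit nearly linear time.

## A PROOF OF LEMMA 4.1

**Proof.** Write $\theta=d^{-k}/(d+2)$. We regard $y_i$ as a function on the $2N$ twins. The twin neighbors of $h_{i,\sigma}$ have indicator $(1+\sigma y_i)/2$. By balance, each hub has $N$ twin neighbors, and two hubs with different $i$ share $N/2$ of them.

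*Step 1: an invariant decomposition.* Let $U$ consist of the functions that are arbitrary on hubs, constant on the ballast of each hub, and of the form $c_0+\sum_ic_iy_i$ on twins. Then $U^\perp$ is the orthogonal sum of the following spaces, on each of which $L$ acts as a scalar.

| Space | Eigenvalue |
|---|---|
| Multiples of the difference of the two twins of index $a$ | $\alpha_a=d$ if $a$ is marked, $\alpha_a=d+2$ otherwise |
| Functions on twins that agree within each index and are orthogonal to $1,y_1,\dots,y_d$ | $d$ |
| Functions on ballast that are constant on cliques and sum to zero on each hub's ballast | $1$ |
| Functions on ballast that sum to zero on each clique | $q+1$ |

Each listed function sums to zero over the neighbors of every hub, so $L$ produces no value at the hubs and the eigenvalues can be read off. Thus $U^\perp$ and $U$ are invariant under $L$. Write $r_k=r^U+r^\perp$ for the contributions of the two projections of $e_u-e_v$.

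*Step 2: $r^U\le\theta$ for all pairs.* Let $f\in U$ and $s=\sqrt{\mathcal E(f)/N}$. Two hubs with different $i$ are joined by $N/2$ edge-disjoint paths of length two, so their values differ by at most $2s$. Hence any two hubs differ by at most $4s$. A ballast node differs from its hub by at most $\sqrt{\mathcal E(f)/M}\le s$.

The mean of $f$ over the twin neighbors of $h_{i,\sigma}$ is $c_0+\sigma c_i$. By Cauchy–Schwarz, it is within $s$ of $f(h_{i,\sigma})$. Comparing $\sigma=1$ with $\sigma=-1$ gives $|c_i|\le3s$. So a twin with vector $y$ differs from $h_{1,y_1}$ by at most $(3d-2)s$. Any two nodes therefore differ by at most $6ds$, that is,
$$(f(u)-f(v))^2\le\rho\,\mathcal E(f),\qquad\rho=36d^2/N. \tag{3}$$

If also $f\perp\mathbf 1$, then (3) gives $\|f\|^2\le n\rho\,\mathcal E(f)$. So the nonzero eigenvalues of $L$ on $U$ are at least $1/(n\rho)$.

Let $z$ be the projection of $e_u-e_v$ on $U$, and take $f=L^\dagger z\in U$. Then $f(u)-f(v)=z^\top L^\dagger z=\mathcal E(f)$, and (3) yields $z^\top L^\dagger z\le\rho$. By (1),
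$$r^U=z^\top L^{-k}z\le(n\rho)^{k-1}\rho\le\theta .$$

*Step 3: the term $r^\perp$.* For the two twins of one index $a$, we have $r^\perp=2\alpha_a^{-k}$. For twins with indices $a\ne b$, the first two rows of the table give
$$r^\perp=\tfrac12\alpha_a^{-k}+\tfrac12\alpha_b^{-k}+d^{-k}\Big(1-\frac{2\,\mathrm{Ham}(y^a,y^b)}N\Big).$$
For marked indices, both cases read
$$r^\perp=2d^{-k}-\frac2N\,d^{-k}\,\mathrm{Ham}(y^a,y^b). \tag{4}$$
If either index is unmarked, then $r^\perp\le2d^{-k}-\frac12\big(d^{-k}-(d+2)^{-k}\big)\le2d^{-k}-\theta$.

For the remaining pairs, project $e_u$ on $U^\perp$ and apply $L^{-k/2}$. The result is zero for a hub. Its squared norm is at most $d^{-k}$ for a twin, and at most $1/q+(q+1)^{-k}\le d^{-k}/8$ for a ballast node. The vectors of twins are orthogonal to those of ballast nodes. Hence a pair containing a hub or a ballast node has $r^\perp\le\frac98d^{-k}\le2d^{-k}-\theta$.

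With Step 2, every pair other than two marked twins has $r_k\le2d^{-k}$. Also $R_k\le2d^{-k}+\theta\le1$.

*Step 4: the exact formula.* For each $i$, consider three unit vectors: $y_i/\sqrt{2N}$ on the twins, $\sigma/\sqrt2$ on the hubs $h_{i,\sigma}$, and $\sigma/\sqrt{2M}$ on their ballast. By balance, they span an invariant subspace of $\mathbf 1^\perp$ on which $L$ has matrix $A$, and these $d$ subspaces are orthogonal. In particular, $A$ is positive definite.

For twins with indices $a$ and $b$, the projection $z$ is a combination of the first vectors of these subspaces, with coefficients $(y^a_i-y^b_i)/\sqrt{2N}$. Therefore $r^U=\frac2N(A^{-k})_{11}\mathrm{Ham}(y^a,y^b)$. Adding (4) proves the formula.

*Step 5: the size of $\kappa$.* Let $\lambda$ be the least eigenvalue of $A$, with unit eigenvector $\psi$. The test vector $(0,1,\sqrt M)$ gives $\lambda\le N/M\le1/2$. The third and first rows of $A\psi=\lambda\psi$ give
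$$\psi_2=\frac{1-\lambda}{\sqrt M}\,\psi_3,\qquad\psi_1=\sqrt{\frac NM}\,\frac{1-\lambda}{d-\lambda}\,\psi_3 .$$
Thus $\psi_3^2\ge1/3$ and $\psi_1^2\ge N/(12Md^2)$.

By convexity, $\phi(x)=x^{-k}-d^{-k}+kd^{-k-1}(x-d)$ is nonnegative for $x>0$. Since $(k+1)d^{-k}\le1$ and $\lambda^{-k}\ge2$, we have $\phi(\lambda)\ge\lambda^{-k}/2$. Using $A_{11}=d$,
$$(A^{-k})_{11}-d^{-k}=\phi(A)_{11}\ge\psi_1^2\,\phi(\lambda)\ge\frac{(M/N)^{k-1}}{24d^2}.$$
Multiplying by $2/N$ gives the bound on $\kappa$. □

## B PROOF OF THEOREM 4.2

**Proof.** Take an Orthogonal Vectors instance with $T$ large and $d_0=\lceil\log^2T\rceil$.

*Encoding.* In the first list, replace each 1 by 100 and each 0 by 010, and append $2d_0$ zeros. In the second, replace each 1 by 100 and each 0 by 001, and append $2d_0$ ones. Two vectors from the same list are now at distance at most $2d_0$. Vectors $x,x'$ from different lists are at distance $4d_0-2\langle x,x'\rangle$. So the largest distance $\Delta$ equals $4d_0$ if an orthogonal pair exists, and is at most $4d_0-2$ otherwise. Regard the encoded vectors as elements of $\{\pm1\}^d$, with $d=5d_0$.

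*Balancing.* Take a Sylvester–Hadamard matrix of order $\ell$, where $d<\ell\le2d$, and keep $d$ of its nonconstant columns. Multiply each encoded vector coordinatewise by each row. The resulting $N=2T\ell$ vectors are balanced, since the columns are orthogonal and sum to zero. Mark the products with the all-ones row, which are the encoded vectors themselves.

*Choosing $M$.* Let $M$ be the least multiple of $q$ that is at least $\max\{2N,\,N^{2/\beta}d^{-8}\}$. The definition of $\beta$ gives $2(k-1)/\beta-k=-2\gamma/\beta$. Hence
$$N^{-2\gamma/\beta}d^{-8(k-1)}\le\frac{M^{k-1}}{N^k}\le O\big(N^{-1}+N^{-2\gamma/\beta}d^{-8(k-1)}\big). \tag{5}$$

Since $n\le4dM$, the left side of (1) divided by its right side is $O(d^{4k}M^{k-1}/N^k)$. By (5), this tends to zero if $\gamma>0$. If $\gamma=0$, then $\beta>1$ forces $k>2$, so $8(k-1)>4k$ and it again tends to zero. Lemma 4.1 therefore applies, and
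$$R_k=2d^{-k}+\kappa\Delta\le1 .$$

*Deciding the instance.* From $n\ge N^{2/\beta}d^{-8}$ and (5), we get $\kappa\ge n^{-\gamma}d^{-8k-2}/12$. Since $d=O(\log^2n)$, we have $\epsilon\le\kappa/2$ for large $T$. The graph has $O(n\log^{2k}n)\le n\log^Cn$ edges.

The number $2d^{-k}+\kappa(4d_0-1)$ separates the two cases with margin $\kappa$. It can be computed within $\kappa/4$ from the $3\times3$ matrix $A$ in polylogarithmic time. Comparing it with an $\epsilon$-estimate of $R_k$ decides the instance.

Finally, $n=\widetilde O(T^{2/\beta})$. Building the graph and running an $O(n^{\beta-\zeta})$-time algorithm takes $\widetilde O(T^{2/\beta}+T^{2-2\zeta/\beta})$ time. Both exponents are below 2, contradicting OVH. □

## C PROOF OF THEOREM 4.3

**Proof.** Use all $N=2^d$ vectors of $\{\pm1\}^d$, and mark them all. Let $M$ be the least multiple of $q$ that is at least $(N^kd^{-4k-1})^{1/(k-1)}$. For large $d$ we have $M\ge2N$ and $M^{k-1}/N^k=\Theta(d^{-4k-1})$, so (1) holds as in Appendix B. Also $d=\Theta(\log n)$, $m=\widetilde O(n)$ and $N=\widetilde\Omega(n^{1-1/k})$.

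By Lemma 4.1, the farthest nodes from a twin of $y$ are the twins of $-y$. Every other node falls short by at least $\kappa=\Omega(d^{-4k-3})$, which exceeds $R_k\log^{-C}n$ for large $d$. A candidate set must therefore contain a twin of each of the $N$ vectors. □

## D PROOFS OF LEMMAS 5.1–5.3

**Proof of Lemma 5.1.** For $u\ne v$, apply Jensen's inequality to the spectral measure of the unit vector $(e_u-e_v)/\sqrt2$. This gives $(r_1/2)^k\le r_k/2\le1$, so $R_1\le2$.

The points $L^{-k/2}e_v$ have mean zero and pairwise squared distances at most 2. Hence $L^{-k}(v,v)\le2$.

On an eigenvector of $L$ with eigenvalue $\lambda>0$, the matrix $H_\mu$ has eigenvalue $\lambda^{-k}-(\lambda+\mu)^{-k}$. This increases with $\mu$ and lies between 0 and $\min\{\lambda^{-k},k\mu\lambda^{-k-1}\}$. Also $H_\mu\mathbf 1=0$. Thus $0\preceq H_\mu\preceq L^{-k}$ and $LH_\mu\preceq k\mu L^{-k}$, which proves items 1 and 2.

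The heat kernel $e^{-xL}$ is entrywise nonnegative, and so is
$$P_\mu=\frac1{\Gamma(k)}\int_0^\infty x^{k-1}e^{-\mu x}e^{-xL}\,dx .$$
We have $0\preceq P_\mu\preceq L^{-k}+\mu^{-k}\mathbf 1\mathbf 1^\top/n$ and $\mu^{-k}\le n$. So the diagonal entries of $P_\mu$, and hence all its entries, are at most 3. They are also at most $\|P_\mu\|=\mu^{-k}$. □

**Proof of Lemma 5.2.** Take the weights $c_{st}$ of Section 3.2. Applying the energy inequality to each coordinate gives $\mathcal E(F)\ge\delta^2\sum c_{st}$. Foster's identity gives $|S|-1\le2\sum c_{st}$. □

**Proof of Lemma 5.3.** Put $H=H_{2\mu}$ and $F(v)=H^{1/2}e_v$. By Lemma 5.1, $\mathcal E(F)=\operatorname{tr}(LH)\le4kn\mu$. Lemma 5.2 gives the first bound.

For the second, let $f=P_\mu e_u\ge0$. Since $k\ge1$, we have $\|LP_\mu\|\le\mu^{1-k}$. Therefore
$$\|f\|^2\le\|P_\mu\|\,P_\mu(u,u)\le3\mu^{-k},\qquad\mathcal E(f)\le\|LP_\mu\|\,P_\mu(u,u)\le3\mu^{1-k}.$$
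The cutoff $\chi=\min\{1,f/\eta\}$ then satisfies $\|\chi\|^2\le3\mu^{-k}/\eta^2$ and $\mathcal E(\chi)\le3\mu^{1-k}/\eta^2$.

For a scalar function $\varphi$ and nodes $a,b$, expanding both sides shows that
$$(\chi_a\varphi_a-\chi_b\varphi_b)^2=(\varphi_a-\varphi_b)(\chi_a^2\varphi_a-\chi_b^2\varphi_b)+(\chi_a-\chi_b)^2\varphi_a\varphi_b .$$
Sum this over the weighted edges and over the coordinates $\varphi$ of $F$ to obtain
$$\mathcal E(\chi F)=\sum_v\chi_v^2\,(LH)(v,v)+\sum_{ab\in E}w_{ab}(\chi_a-\chi_b)^2H(a,b).$$
By Lemma 5.1,
$$\mathcal E(\chi F)\le4k\mu\|\chi\|^2+2\mathcal E(\chi)\le18k\mu^{1-k}/\eta^2 .$$
On the set $\{s\in S:P_\mu(u,s)\ge\eta\}$ we have $\chi F=F$, so the values of $\chi F$ there are $\delta$-separated. Lemma 5.2 completes the proof. □

## E PROOF OF LEMMA 5.4

**Proof.** Let $b=\lceil k\rceil$, $a=2b-k\ge1$ and $c_k=\Gamma(2b)/(\Gamma(a)\Gamma(k))$. The beta integral gives
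$$\lambda^{-k}=c_k\int_0^\infty x^{a-1}(\lambda+x)^{-2b}\,dx .$$
Hence the eigenvalue of $K$ belonging to an eigenvalue $\lambda>0$ of $L$ has the form $\int_0^\infty\omega(x)(\lambda+x)^{-2b}dx$. For $L^{-k}$, $P_\mu$ and $H_\mu$, the density $\omega$ is respectively $c_kx^{a-1}$, $c_k(x-\mu)^{a-1}\mathbf 1_{x>\mu}$, and their difference. All three lie between 0 and $c_kx^{a-1}$. For $P_\mu$, the formula also holds at $\lambda=0$.

The nonzero eigenvalues of $L$ and $K$ are moderate. The part of the integral beyond $x_{\max}$ is at most $c_kx_{\max}^{-k}/k$. For a suitable moderate $x_{\max}$, dropping it changes each nonzero eigenvalue of $K$ by a fraction at most $\eta/10$.

Put $\eta'=\eta/(40b)$, and choose a moderate $x_1\le\eta'\min\{\lambda_2(L),\mu\}$. Divide $[0,x_{\max}]$ into $[0,x_1]$ and $O^*(1)$ intervals whose endpoints have ratio at most $1+\eta'$. On each interval, $(\lambda+x)^{-2b}$ varies by a factor at most $1+\eta/10$. The only exception is the first interval when $K=P_\mu$ and $\lambda=0$, and there $\omega$ vanishes.

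Let $x_i$ be the right endpoint of the $i$-th interval, and let $\omega_i$ be the integral of $\omega$ over it, which has a closed form. Stack the matrices $\sqrt{\omega_i}\,(L+x_iI)^{-b}$ into a matrix $\Phi$, multiplying on the right by $\Pi$ unless $K=P_\mu$. Then
$$(1-\eta/4)K\preceq\Phi^\top\Phi\preceq K .$$

Take a JL matrix $Q$ of accuracy $\eta/4$ for the $O(n^2)$ vectors $\Phi z$. Each row of $Q\Phi$ costs $b$ SDD solves per interval. The matrices $L+x_iI$ have moderate eigenvalues, and each nonzero target $z^\top Kz$ is moderate. Solver accuracy $(n/\epsilon)^{-O(1)}$ therefore adds relative error at most $\eta/4$. Let $X$ be the computed approximation to $Q\Phi$. The total time is $O^*(m)$. □

## F PROOF OF LEMMA 5.5

**Proof.** *Accuracy.* By Lemmas 5.1 and 5.4, the additive errors are at most $2\eta$ for $\hat r$, $3\eta$ for $p_j$, and $2\eta$ for the squared distances between the points $x_j$. A returned pair therefore has $r_k\ge1-34\eta$.

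Consider $(A,A')\in\mathcal A_j$, with $u\in A$ and $v\in A'$. Grid cells have diameter $\eta$, and all distances between the points $x_j$ are at most $3/2$. So $g$ is within $6\eta$ of $\|x_j(u)-x_j(v)\|^2$, and within $8\eta$ of $D_j(u,v)^2$. By (2),
$$\big|\,g+p_j(u)+p_j(v)-r_k(u,v)-2P_j(u,v)\,\big|\le14\eta. \tag{6}$$

Suppose $(B,B')$ is generated in round $j$ but not returned, and put $s=s(B)$, $s'=s(B')$. By (6), $r_k(s,s')+2P_j(s,s')\ge1-28\eta$. The failed test gives $r_k(s,s')<1-30\eta$. Hence
$$P_j(s(B),s(B'))>\eta\qquad\text{for all }(B,B')\in\mathcal A_{j+1}. \tag{7}$$

*Running time.* Two nodes in different level-$j$ clusters lie on opposite sides of a hyperplane of the $i$-th grid, for some $i\le j$. Neither was discarded, so $\|x_i(u)-x_i(v)\|\ge2\delta$. Consequently $D_j(u,v)\ge D_i(u,v)\ge\delta$. Any choice of one node from each level-$j$ cluster is thus $\delta$-separated under $D_j$, and also under $D_{j+1}$.

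Since $1/\delta=O^*(1)$, Lemma 5.3 with $\mu=\mu_0$ shows that there are $O^*(n^{1-1/k})$ level-0 clusters. So $|\mathcal A_0|=O^*(n^{2-2/k})$.

Next apply Lemma 5.3 with $\mu=\mu_j$ to the nodes $s(B)$ of level $j+1$. Together with (7), it gives
$$|\mathcal A_{j+1}|=O^*(n\mu_j+n\mu_j^{2-k})=O^*(n+n^{2-2/k}),$$
because $n^{-1/k}\le\mu_j\le4\eta^{-1/k}$.

The clusters are found by sorting in $O^*(n)$ time. Sort the children of each level-$j$ cluster once, by decreasing $p_j(s(B))$. For a given $(A,A')$, two nested loops that stop when the sum falls below the threshold generate the required pairs in constant time each, plus constant overhead. Every generated pair either enters $\mathcal A_{j+1}$ or ends the run, and every distance evaluation costs $O(t)$. With the sketches, the total is $O^*(m+n^{2-2/k})$.

*Success.* Suppose $r_k(u,v)\ge1$. A given node is discarded with probability at most
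$$(J+1)\,t\cdot\frac{2\delta}{\eta/\sqrt t}=\frac14 .$$
So $u$ and $v$ both remain with probability at least $1/2$. Assume that they do, and that the algorithm returns "none".

The pair of clusters containing $(u,v)$ belongs to $\mathcal A_0$. If their level-$j$ pair belongs to $\mathcal A_j$, then (6), the inequality $P_j(u,v)\ge0$ and the choice of $s(\cdot)$ show that their level-$(j+1)$ pair is generated. It then enters $\mathcal A_{j+1}$. By induction, $\mathcal A_J$ is nonempty. This contradicts (7), since every entry of $P_{J-1}$ is at most $\mu_{J-1}^{-k}<\eta$. □

## G PROOF OF THEOREM 5.6

**Proof.** Let the weights lie in $[1,W]$. The nonzero eigenvalues of $L$ lie in $[n^{-2},2nW]$, so $2(2nW)^{-k}\le R_k\le2n^{2k}$.

Try the values $\tau=2n^{2k}(1+\eta)^{-i}$ for $i=0,1,\dots$ in turn. For each, multiply the original weights by $\tau^{1/k}$, which divides $r_k$ by $\tau$. Run Refine independently $O(\log(n/\epsilon))$ times on the scaled graph, and stop as soon as a pair is returned.

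Whenever $\tau$ is tried, we have $R_k\le(1+\eta)\tau$ with high probability. This holds initially. If it holds for $\tau$, then Lemma 5.5 applies, and when $R_k\ge\tau$ all runs fail with probability at most $(n/\epsilon)^{-c}$. Outside that event, continuing implies $R_k<\tau$, which is the claim for the next value.

The search thus ends after $O^*(1)$ values, all with moderate weights. For large enough $c$, a union bound over all sketches and values bounds the failure probability by $1/n$. The running time is $O^*(m+n^{2-2/k})$, and we abort if this bound is exceeded.

For the final $\tau$, the returned pair satisfies
$$R_k\ge r_k(u,v)\ge(1-34\eta)\tau\ge\frac{1-34\eta}{1+\eta}R_k\ge(1-\epsilon)R_k .$$
Output this pair and the estimate $(1-34\eta)\tau$. □
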